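# Exact Minimax Estimation of the Noise Vector in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the recovery of the noise vector $x=\Sigma^{-1/2}(y-\mu)$ behind an observation $y\in\mathbb R^p$, when $\mu$ and $\Sigma$ are unknown and $n$ earlier observations are available. The mean-squared error of this recovery has been proposed as a criterion for regularizing minimum-variance portfolios. It is also the risk of estimating the optimal transport map to a Gaussian reference. For Gaussian data, we find its exact minimax value for every $p$ and $n$, over all estimators and all positive definite covariance matrices. The value is attained by a tuning-free rule that replaces the singular values of the centered data matrix by means of chi distributions. The same rule is minimax for every quadratic weighting of the error. As $p/n\to c$, the minimax error per coordinate tends to $c/2$ for $c\le1$ and to $1-1/(2c)$ for $c\ge1$. These limits persist over a broad class of non-Gaussian noise. The regularized sample-covariance estimator misses them for every $c$, even with oracle tuning.

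## 1 Introduction

Portfolio selection depends on a covariance matrix (CM) that must be learned from a short history of returns. When the number of assets $p$ is comparable to the sample size $n$, the sample CM $\widehat\Sigma$ is usually regularized [2]. Mahadi, Ballal, Moinuddin, Al-Naffouri and Al-Saggaf [1] judge a regularization by how well it recovers the noise vector $x$ of a new return $y$. With $\widehat\mu$ the sample mean, they use
$$\widehat x_\gamma=(\widehat\Sigma+\gamma I)^{-1}\widehat\Sigma^{1/2}(y-\widehat\mu) \tag{1}$$
and select $\gamma$ through an estimate of its mean-squared error (MSE). This raises a more basic question: how accurately can any method recover $x$?

The map $y\mapsto x$ is the symmetric whitening transformation [3]. It is also the optimal transport map from $\mathcal N(\mu,\Sigma)$ to $\mathcal N(0,I)$. The work in [4] gives minimax rates for smooth transport maps in fixed dimension. The closest result for affine maps is that of Flamary, Lounici and Ferrari [5]. They allow sub-Gaussian data and an unknown target, and bound the plug-in error up to an unspecified constant. Their bound requires $n\ge p$ and eigenvalues bounded away from zero and infinity.

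Exact minimax results for covariance problems classically rest on invariance under the triangular group. This approach goes back to James and Stein [6], and Eaton and Olkin [7] applied it to Cholesky factors. Rotation-equivariant improvements appear in [8] and [9]. Least favorable priors are constructed in [10], and widely dispersed population eigenvalues are studied in [11]. The symmetric square root is not equivariant under the triangular group, so this theory does not determine the minimax value of our problem.

In this paper, we determine that value for all $p$ and $n$, with no condition on the spectrum, and give an estimator that attains it. To our knowledge, no exact minimax result for this problem was previously available. We borrow two ideas: placing triangular-group constants on the sample eigenvectors, as Stein and Dey and Srinivasan [9] did, and examining dispersed spectra, as in [11]. The main new step is a Gaussian integration by parts against a vector field built from a random tournament among the singular values.

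## 2 The Noise-Vector Estimation Problem

Let $n,p\ge1$ and $N=n+1$. The observations are
$$y_j=\mu+\Sigma^{1/2}x_j,\qquad j=1,\dots,N, \tag{2}$$
where $\Sigma\succ0$, the square root is symmetric, and the $x_j$ are i.i.d. with zero mean and identity CM. The first $n$ observations form the history, and the target is $x=x_N$.

An estimator $\widehat x$ is any measurable function of $y_1,\dots,y_N$, possibly randomized. For a weight matrix $Q\succeq0$, define
$$\mathrm{MSE}_Q(\widehat x)=\mathbb E\big[(\widehat x-x)^TQ(\widehat x-x)\big].$$
We omit the subscript when $Q=I$, which is the criterion of [1]. The estimator $\widehat x=0$ has $\mathrm{MSE}=p$.

## 3 The Proposed Minimax Vector Estimator

Put $r=\min(p,n)$ and
$$m_d=\mathbb E\chi_d=\sqrt2\,\frac{\Gamma((d+1)/2)}{\Gamma(d/2)},\qquad 
g_i=\begin{cases}m_{n-i+1},& i\le r,\\ 0,& i>r.\end{cases}$$
Let $\bar y$ be the average of all $N$ observations. Take a singular value decomposition (SVD)
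$$[\,y_1-\bar y,\dots,y_N-\bar y\,]=\sum_{i=1}^r s_iu_iv_i^T,\qquad s_1\ge\dots\ge s_r\ge0,\quad v_i\perp\mathbf 1_N .$$
The proposed estimator is
$$\widehat x^\star=\sum_{i=1}^r g_i\,v_{iN}\,u_i , \tag{3}$$
where $v_{iN}$ is the last entry of $v_i$. For Gaussian data, (3) is almost surely unambiguous. For other data, we resolve ties and zero singular values by a fixed rule applied after a uniformly random permutation of the columns, and then undo the permutation.

**Theorem 1.** *Let $x_j\sim\mathcal N(0,I_p)$. For every $n,p\ge1$ and every $Q\succeq0$ with eigenvalues $q_1\le\dots\le q_p$,*
$$\inf_{\widehat x}\ \sup_{\mu,\ \Sigma\succ0}\mathrm{MSE}_Q(\widehat x)
=\sup_{\mu,\ \Sigma\succ0}\mathrm{MSE}_Q(\widehat x^\star)
=\sum_{i=1}^p q_i\,\mathcal E_i,\qquad \mathcal E_i=1-\frac{g_i^2}{n+1}. \tag{4}$$

*Proof:* see Appendix C.

Jensen's inequality and $m_dm_{d+1}=d$ give $d-1\le m_d^2\le d$. Hence $i/N\le\mathcal E_i\le(i+1)/N$ for $i\le r$, while $\mathcal E_i=1$ for $i>n$. If $p/n\to c\in(0,\infty)$, then
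$$\frac1p\sum_{i=1}^p\mathcal E_i\ \longrightarrow\ \mathcal M(c)=\begin{cases}c/2,&c\le1,\\ 1-1/(2c),&c\ge1.\end{cases} \tag{5}$$

Two cases of (4) contrast sharply when $p>n$. Taking $Q$ of rank one shows that, in the worst case, no prescribed coordinate of $x$ can be estimated better than by zero. Taking $Q=I$ shows that a total variance of about $n/2$ is nevertheless recovered for every $\Sigma$, however large $p$ is.

**Corollary 1.** *Let $Q\succ0$ be known, and let $T$ be the quadratic-cost optimal transport map from $P=\mathcal N(\mu,\Sigma)$ to $\mathcal N(0,Q)$. Over all measurable maps $\widehat T$ built from $n$ samples of $P$,*
$$\inf_{\widehat T}\ \sup_{\mu,\ \Sigma\succ0}\ \mathbb E\int\|\widehat T-T\|^2\,dP=\sum_{i=1}^pq_i\,\mathcal E_i .$$

*Proof:* We have $T(y)=Q^{1/2}(Q^{1/2}\Sigma Q^{1/2})^{-1/2}Q^{1/2}(y-\mu)$. Thus $Q^{-1/2}T(y)$ is the noise vector of $Q^{1/2}y$. Apply Theorem 1 to the transformed observations. ∎

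Gaussianity is not needed for the limit (5). The following condition suffices.

*Assumption 1:* As $p,n\to\infty$, $p/n\to c\in(0,\infty)$. For a fixed $K\ge2$, the noise satisfies $\operatorname{Var}(x^TAx)\le K\|A\|_F^2$ for every symmetric $A$.

The variance bound holds, for example, for independent coordinates with bounded fourth moments.

**Theorem 2.** *Take suprema over $\mu$, $\Sigma\succ0$ and all noise laws satisfying Assumption 1. Then*
$$\lim\ \frac1p\inf_{\widehat x}\sup\mathrm{MSE}(\widehat x)=\lim\ \frac1p\sup\mathrm{MSE}(\widehat x^\star)=\mathcal M(c).$$

*Proof:* see Appendix D.

### 3.1 Summary of the proposed method

1. Append the new observation to the history and center all $n+1$ columns.
2. Compute the SVD of the resulting matrix.
3. Replace its $i$th singular value by $\mathbb E\chi_{n-i+1}$, for $i\le\min(p,n)$.
4. Return the last column.

## 4 Performance Evaluation

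We compare (3) with (1) analytically. The parameter $\gamma$ may be chosen by an oracle that knows $\Sigma$ and minimizes the true MSE. This is the choice that [1] aims to approximate. Define
$$\Psi(\alpha)=4\big(1-\sqrt{1-\alpha}\big)-\frac{\alpha}{1-\alpha},\qquad \alpha_0=1-2^{-2/3}.$$

**Theorem 3.** *For Gaussian noise and $p/n\to c\in(0,\infty)$,*
$$\liminf\ \frac1p\ \sup_{\Sigma\succ0}\ \inf_{\gamma>0}\mathrm{MSE}(\widehat x_\gamma)\ \ge\ 1-\frac{\Psi(\min(c,\alpha_0))}{c}\ >\ \mathcal M(c).$$

*Proof:* see Appendix E.

The table evaluates these formulas for the worst-case MSE per coordinate.

| $c$ | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| Proposed estimator (exact limit) | 0.125 | 0.250 | 0.500 | 0.750 |
| Estimator (1), oracle $\gamma$ (lower bound, rounded) | 0.190 | 0.524 | 0.762 | 0.881 |

For $c\ge1$, the variance $p-\mathrm{MSE}$ that (1) is guaranteed to recover is asymptotically at most $(5-3\cdot2^{2/3})n\approx0.238\,n$. The proposed estimator guarantees $0.5\,n$. These are worst-case statements about the noise vector. They do not rank the methods at a particular $\Sigma$, nor by realized portfolio variance.

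## 5 Conclusion

We have found the exact minimax error of recovering a Gaussian noise vector for every dimension, sample size and quadratic loss. This also gives the exact minimax risk of estimating the transport map from an unknown Gaussian law to a known one. A single SVD attains the optimum, and it remains asymptotically minimax for the unweighted loss under a fourth-moment condition. The estimator is nonlinear in the new observation. The exact finite-sample value for affine rules remains open.

## Appendix A: Mathematical Tools

Let $Y=RX$, where $X\in\mathbb R^{p\times n}$ and $R=\operatorname{diag}(\rho_1,\dots,\rho_p)$ with $\rho_1\ge\dots\ge\rho_p>0$. Write $Y=\sum_{i\le r}s_iu_iv_i^T$, and let $u_{ia}$ be the $a$th entry of $u_i$. In this appendix, $X$ is standard Gaussian and $k\le r$ is fixed.

### A.1 Integration by parts in one row

For $h:(0,\infty)^k\to\mathbb R^k$ and $s$ with distinct entries, define
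$$\mathcal L_ih(s)=s_ih_i-\partial_ih_i-(n-k)\frac{h_i}{s_i}-\sum_{j\le k,\ j\ne i}\frac{s_ih_i-s_jh_j}{s_i^2-s_j^2}.$$

**Lemma 1.** *Suppose that $h$ is $C^1$ with bounded partial derivatives, and that $0\le h_i(s)\le Cs_i$. Then, for every $a\le p$,*
$$\mathbb E\sum_{i\le k}u_{ia}^2\,(\mathcal L_ih)(s_1/\rho_a,\dots,s_k/\rho_a)\ \ge\ 0 .$$

*Proof:* Rescale $R$ so that $\rho_a=1$, and put $H(Y)=\sum_{i\le k}h_i(s_1,\dots,s_k)u_iv_i^T$. Complete the singular vectors to orthonormal bases. Set $h_i=0$ for $i>k$ and $s_i=0$ for $i>r$.

We use the standard differential of the SVD (see [12]). In these bases, a perturbation $\Delta$ of $Y$ gives
$$dH_{ii}=\sum_{j\le k}\partial_jh_i\,\Delta_{jj},\qquad 
dH_{ij}=\frac{s_ih_i-s_jh_j}{s_i^2-s_j^2}\Delta_{ij}+\frac{s_jh_i-s_ih_j}{s_i^2-s_j^2}\Delta_{ji}\quad(i\ne j).$$
The last term is absent if $\max(i,j)>r$. Apply these formulas to the perturbations $e_av_j^T$ and sum over $j\le n$. This gives
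$$\sum_{t=1}^n\frac{\partial H_{at}}{\partial Y_{at}}=\sum_{i=1}^pu_{ia}^2c_i,\qquad 
c_i=\partial_ih_i+\sum_{j\le n,\ j\ne i}\frac{s_ih_i-s_jh_j}{s_i^2-s_j^2}. \tag{6}$$

We justify Gaussian integration by parts as in [13]. The matrices with a repeated singular value form a closed set of Hausdorff dimension at most $pn-2$ [13, proof of Theorem 1]. Almost every line parallel to a coordinate axis therefore avoids this set. Almost every such line also meets the proper algebraic set $\{s_r=0\}$ in finitely many points. At those points $H$ is continuous, because $h$ is Lipschitz and $h_i\le Cs_i$.

The derivatives of $H$ are bounded by a constant times
$$1+\sum_{i<j\le r}\frac{s_i^2+s_j^2}{s_i^2-s_j^2}.$$
This is integrable, since the joint density of the singular values is at most a constant times
$$\prod_{i<j}(s_i^2-s_j^2)\prod_is_i^{|p-n|}e^{-s_i^2/(2\rho_1^2)}.$$
Thus $H$ is locally absolutely continuous on almost every such line, with integrable derivatives. Row $a$ of $Y$ is standard Gaussian and independent of the other rows, so
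$$\mathbb E\sum_{i\le k}u_{ia}^2s_ih_i=\mathbb E\sum_tY_{at}H_{at}=\mathbb E\sum_{i\le p}u_{ia}^2c_i .$$

For $i>k$ we have $c_i\ge0$. For $i\le k$, each of the $n-k$ terms of (6) with $j>k$ is at least $h_i/s_i$. The lemma follows. ∎

### A.2 Stein kernels of the chi distributions

**Lemma 2.** *There are entire functions $\kappa_0,\kappa_1,\dots$, vanishing at zero, such that for $s>0$ and $d\ge1$,*
$$s\kappa_d-\kappa_d'-(d-1)\frac{\kappa_d}{s}=s-m_d, \tag{7}$$
$$s\kappa_d'\ \ge\ (d-1)(\kappa_{d-1}-\kappa_d),\qquad \kappa_{d-1}\ge\kappa_d,\qquad 0\le\kappa_d'\le m_d. \tag{8}$$

*Proof:* Let $\omega(t)=te^{t^2/2}\int_t^\infty e^{-v^2/2}dv$. This function is entire. For $t>0$ it equals $\int_0^\infty e^{-v-v^2/(2t^2)}dv$, so it increases from $0$ to $1$. It satisfies $t\omega-\omega'+\omega/t=t$. Its Taylor coefficients therefore obey
$$a_1=1/m_1,\qquad a_2=-1,\qquad (j+1)a_{j+2}=a_j\quad(j\ge1).$$

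For independent standard normal variables $\xi_0,\xi_1,\dots$, set
$$\theta_d=\frac{|\xi_0|}{\sqrt{\xi_0^2+\dots+\xi_d^2}},\qquad \kappa_d(s)=\mathbb E\,\omega(s\theta_d).$$
On $s>0$, the function $\kappa_d$ takes values in $[0,1]$, increases in $s$, and decreases in $d$. Its Taylor coefficients are $a_{d,j}=a_j\,\mathbb E\chi_1^j/\mathbb E\chi_{d+1}^j$. Since $\mathbb E\chi_d^{j+2}=(d+j)\mathbb E\chi_d^j$, for $d\ge1$ we have
$$a_{d,1}=m_d/d,\qquad a_{d,2}=-1/(d+1),\qquad (d+1+j)a_{d,j+2}=a_{d,j}.$$
These are exactly the coefficient identities of (7). Equation (7) and $0\le\kappa_d\le1$ then give $\kappa_d'\le m_d$.

For $d\ge2$, the identity $(d-1)\mathbb E\chi_{d+1}^j=(d-1+j)\mathbb E\chi_{d-1}^j$ gives, coefficient by coefficient,
$$s\kappa_d'=(d-1)(\kappa_{d-2}-\kappa_d).$$
This implies the first inequality in (8). For $d=1$, that inequality is just $\kappa_1'\ge0$. ∎

### A.3 A tournament among the singular values

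Given $s\in(0,\infty)^k$, let each pair of the players $1,\dots,k$ play one independent game. Player $i$ beats player $j$ with probability $s_i/(s_i+s_j)$, as in the Bradley–Terry model [14]. Define
$$D_i=n-k+1+(\text{number of games won by }i),$$
and let $\mathsf E_s$ denote expectation over the games. The law of the tournament does not change when $s$ is rescaled.

**Lemma 3.** *Play the tournament with the $k$ largest singular values of $Y$. Then, for every $a\le p$,*
$$\mathbb E\sum_{i\le k}u_{ia}^2\,\frac{s_i}{\rho_a}\ \ge\ \mathbb E\sum_{i\le k}u_{ia}^2\ \mathsf E_s[m_{D_i}]. \tag{9}$$

*Proof:* Take $h_i(s)=\mathsf E_s[\kappa_{D_i}(s_i)]$. By (8), $0\le\kappa_{D_i}(s_i)\le m_ns_i$. The derivatives of $s_i/(s_i+s_j)$ are at most $1/(s_i+s_j)$ in absolute value, so $h$ has bounded partial derivatives. Hence Lemma 1 applies. By the scale invariance of the tournament, it suffices to prove
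$$\mathcal L_ih(s)\le s_i-\mathsf E_s[m_{D_i}]. \tag{10}$$

Differentiating the probability of each tournament outcome gives
$$\partial_ih_i=\mathsf E_s\Big[\kappa_{D_i}'(s_i)+\frac{D_i-(n-k+1)}{s_i}\,\kappa_{D_i}(s_i)\Big]-\sum_{j\ne i}\frac{h_i}{s_i+s_j}.$$
Substituting this into $\mathcal L_ih$ and using (7), we obtain
$$\mathcal L_ih(s)=s_i-\mathsf E_s[m_{D_i}]-\sum_{j\ne i}\frac{s_j(h_i-h_j)}{s_i^2-s_j^2}.$$
So (10) follows once we show that $s_i>s_j$ implies $h_i\ge h_j$.

Fix $i\ne j$. For $t>0$, let $B_l$, $l\notin\{i,j\}$, be independent Bernoulli variables with means $b_l=t/(t+s_l)$. Put
$$D=n-k+1+\sum_lB_l,\qquad F_e(t)=\mathsf E[\kappa_{D+e}(t)],\quad e\in\{0,1\}.$$
Let $\Delta_e=\kappa_{D+e-1}(t)-\kappa_{D+e}(t)\ge0$. Since $t\,b_l'=b_l(1-b_l)$, inequality (8) gives
$$\begin{aligned}
tF_e'(t)&=\mathsf E\Big[t\kappa_{D+e}'(t)-\sum_l(1-b_l)B_l\,\Delta_e\Big]\\
&\ge\mathsf E\Big[\Big(D+e-1-\sum_lB_l\Big)\Delta_e\Big]=(n-k+e)\,\mathsf E\Delta_e .
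\end{aligned}$$
The case $e=0$ shows that $F_0$ is nondecreasing. The case $e=1$ gives $tF_1'\ge F_0-F_1$, that is, $(tF_1)'\ge F_0$.

Conditioning on the game between $i$ and $j$ gives $(s_i+s_j)h_i=s_iF_1(s_i)+s_jF_0(s_i)$, and symmetrically for $h_j$. If $s_i>s_j$, then
$$\begin{aligned}
(s_i+s_j)(h_i-h_j)&=s_iF_1(s_i)-s_jF_1(s_j)+s_jF_0(s_i)-s_iF_0(s_j)\\
&\ge(s_i-s_j)F_0(s_j)+s_jF_0(s_j)-s_iF_0(s_j)=0 .
\end{aligned}$$
This proves (10). ∎

## Appendix B: Deriving the MSE Formula

This appendix does not use Gaussianity. Work in an eigenbasis of $\Sigma$, so that $\Sigma^{1/2}=R$. Let $C\in\mathbb R^{N\times n}$ have orthonormal columns orthogonal to $\mathbf 1_N$, and set
$$X=[x_1,\dots,x_N]\,C,\qquad Y=[y_1,\dots,y_N]\,C=RX.$$
The centered data matrix is $YC^T$. From now on, $v_i\in\mathbb R^n$ denotes the corresponding right singular vector of $Y$.

With $\widehat X=\sum_ig_iu_iv_i^T$, the estimator $\widehat x^\star$ is the last column of $\widehat XC^T$. The columns of $\widehat XC^T-[x_1,\dots,x_N]$ are exchangeable. Averaging over them yields
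$$\mathbb E(\widehat x^\star-x)(\widehat x^\star-x)^T=I-\frac GN,\qquad G=\mathbb E\big[X\widehat X^T+\widehat XX^T-\widehat X\widehat X^T\big]. \tag{11}$$

Put $\delta_k=g_k-g_{k+1}\ge0$. Then
$$g_i=\sum_{k\ge i}\delta_k,\qquad g_i^2=\sum_{k\ge i}\delta_k(g_k+g_{k+1}). \tag{12}$$
Since $X\widehat X^T=R^{-1}\sum_ig_is_iu_iu_i^T$, it follows that
$$G_{aa}=\sum_{k=1}^r\delta_k\,\mathbb E\sum_{i\le k}u_{ia}^2\Big(\frac{2s_i}{\rho_a}-g_k-g_{k+1}\Big). \tag{13}$$

## Appendix C: Proof of Theorem 1

### C.1 Upper bound

Here $X$ is standard Gaussian. For each $k\le r$, play the $k$-player tournament and define
$$M_k=\sum_{i\le k}(2m_{D_i}-g_k-g_{k+1})\,u_iu_i^T .$$
Since $m_{D_i}\ge m_{n-k+1}=g_k$, this matrix is positive semidefinite.

Changing the sign of a row of $X$ preserves both the law of $X$ and the singular values of $Y$. Hence $G$ and $\mathbb EM_k$ are diagonal, where $\mathbb E$ now includes the games. Equations (9) and (13) therefore give
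$$G\succeq\sum_{k=1}^r\delta_k\,\mathbb EM_k. \tag{14}$$

Order the scores as $D_{(1)}\le\dots\le D_{(k)}$. Any $j$ players together win at least the $\binom j2$ games among themselves. This is the easy half of Landau's theorem [15], and it gives
$$\sum_{i\le j}D_{(i)}\ge\sum_{i\le j}(n-k+i),\qquad j\le k. \tag{15}$$

The sequence $m_d$ is increasing and concave. To see concavity, write $\chi_d^2$ as a sum of i.i.d. terms and use $\sqrt{S+a+b}+\sqrt S\le\sqrt{S+a}+\sqrt{S+b}$. Consequently,
$$m_{D_{(i)}}-m_{n-k+i}\ge(m_{D_{(i)}+1}-m_{D_{(i)}})\big(D_{(i)}-(n-k+i)\big),$$
and the first factor on the right is nonnegative and nonincreasing in $i$. Summation by parts and (15) yield
$$\sum_{i\le j}m_{D_{(i)}}\ge\sum_{i=k-j+1}^kg_i. \tag{16}$$

Let $\Pi$ be any orthogonal projection of rank $p-l$. Then $\operatorname{tr}(\Pi M_k)$ is at least the sum of the $p-l$ smallest eigenvalues of $M_k$. By (16), for every outcome,
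$$\operatorname{tr}(\Pi M_k)\ge\sum_{l<i\le k}(2g_i-g_k-g_{k+1}).$$
Combining this with (14) and (12) gives $\operatorname{tr}(\Pi G)\ge\sum_{i>l}g_i^2$.

Finally, write $Q=\sum_{l=0}^{p-1}(q_{l+1}-q_l)\Pi_l$, where $q_0=0$ and $\Pi_l$ is a projection of rank $p-l$. We obtain $\operatorname{tr}(QG)\ge\sum_iq_ig_i^2$. By (11), $\mathrm{MSE}_Q(\widehat x^\star)\le\sum_iq_i\mathcal E_i$.

### C.2 Lower bound

Rotating the observations, we may assume that $Q=\operatorname{diag}(q_1,\dots,q_p)$. We first bound the Bayes risk in a model with triangular mixing. We then transfer the bound to symmetric mixing.

*The prior.* Let $Z\in\mathbb R^{p\times N}$ be standard Gaussian, with rows $z_i^T$. Independently draw $\tau_i\sim\chi^2_\alpha$ and $\beta_i\sim\mathcal N(0,\lambda_iI_i)$, where $\alpha,\lambda_i>0$. Define the rows $w_i^T$ of a matrix $W$ recursively by
$$w_i=F_i\beta_i+\tau_i^{-1/2}z_i,\qquad F_i=[\mathbf 1_N,w_1,\dots,w_{i-1}].$$
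Then $W=b\mathbf 1_N^T+AZ$, where $A$ is lower triangular with positive diagonal and $(b,A)$ is independent of $Z$. Later rows depend on $z_i$ only through $w_1,\dots,w_i$, so $\mathbb E[z_i\mid W]=\mathbb E[z_i\mid F_i,w_i]$.

*The posterior mean.* Fix $\alpha,\lambda_1,\dots,\lambda_{i-1}$ and drop the index $i$. Write $\beta=\sqrt\lambda\,\beta^0$ with $\beta^0$ standard Gaussian, and let $\lambda\to\infty$.

Almost surely, the projection $\Pi$ onto the orthogonal complement of the range of $F$ has rank $d=(N-i)_+$. The vector $\Pi w$ does not depend on $\lambda$. Let $f_j$ be the positive eigenvalues of $FF^T$, and let $w^{(j)}$ be the corresponding coordinates of $w$. Each $w^{(j)}/\sqrt\lambda$ converges.

The posterior density of $\tau$ is proportional to
$$\tau^{(\alpha+d)/2-1}e^{-\tau(1+\|\Pi w\|^2)/2}\ \prod_j\Big(1+\frac1{\lambda\tau f_j}\Big)^{-1/2}\exp\Big(-\frac{(w^{(j)})^2}{2(\tau^{-1}+\lambda f_j)}\Big).$$
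The product over $j$ is at most one, and it converges to a positive limit that does not depend on $\tau$. Moreover,
$$\mathbb E[z\mid\tau,F,w]=\sqrt\tau\,(I+\lambda\tau FF^T)^{-1}w .$$
The component of this vector in the range of $\Pi$ is $\sqrt\tau\,\Pi w$. Its other coordinates tend to zero and are bounded, uniformly in $\tau$, by $|w^{(j)}|/(2\sqrt{\lambda f_j})$. Dominated convergence gives
$$\mathbb E[z\mid F,w]\longrightarrow m_{\alpha+d}\,\frac{\Pi w}{\sqrt{1+\|\Pi w\|^2}}\qquad\text{almost surely}.$$
These conditional expectations are bounded in $L^4$, so the convergence also holds in $L^2$. The limit has norm at most $m_{\alpha+d}$, and it vanishes if $d=0$.

Fix $\eta>0$. Choose $\alpha$ small, and then choose $\lambda_1,\dots,\lambda_p$ successively large. This ensures that $\mathbb E\|\mathbb E[z_i\mid W]\|^2\le g_i^2+\eta$ for all $i$. The columns of $(Z,W)$ are exchangeable, so every estimator $\phi$ based on $W$ satisfies
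$$\mathbb E(\phi-Z_{iN})^2\ge\mathcal E_i-\eta/N. \tag{17}$$

*Passing to symmetric mixing.* Let $\Lambda_\epsilon=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^p)$, and take the polar decomposition $\Lambda_\epsilon A=\Sigma^{1/2}O_\epsilon$. Given $(b,A)$, the columns of $\Lambda_\epsilon W$ follow model (2), with $\mu=\Lambda_\epsilon b$ and standard Gaussian noise $x_j=O_\epsilon Ze_j$. Observing these columns is equivalent to observing $W$.

We claim that $O_\epsilon\to I$ as $\epsilon\to0$. The matrix $B=AO_\epsilon^T=\Lambda_\epsilon^{-1}\Sigma^{1/2}$ is bounded in $\epsilon$ and has positive diagonal. Symmetry of $\Sigma^{1/2}$ gives $B_{ij}=\epsilon^{j-i}B_{ji}\to0$ for $j>i$. Every limit point of $O_\epsilon^T=A^{-1}B$ is therefore orthogonal and lower triangular with nonnegative diagonal, so it equals $I$.

By dominated convergence, $\mathbb E\|x-Ze_N\|^2\to0$. The triangle inequality in $L^2$ and (17) show that the Bayes risk of every estimator is at least
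$$\sum_iq_i(\mathcal E_i-\eta/N)-o(1).$$
The maximal risk is at least the Bayes risk. Letting $\epsilon\to0$ and then $\eta\to0$ completes the proof. ∎

## Appendix D: Proof of Theorem 2

Gaussian noise satisfies Assumption 1, so the lower bound follows from Theorem 1. For the upper bound, a deterministic inequality replaces Lemma 3.

**Lemma 4.** *Let $X\in\mathbb R^{p\times n}$ be arbitrary, and let $t_a$ be the distance from its $a$th row to the span of the preceding rows. For any SVD of $Y=RX$, with $\rho_1\ge\dots\ge\rho_p>0$, and any $k\le r$,*
$$\sum_{i\le k}u_i^TXv_i\ \ge\ \sum_{a\le k}t_a .$$

*Proof:* Put
$$P=(YY^T)^{1/2},\qquad P_k=\sum_{i\le k}s_iu_iu_i^T,\qquad \Pi_k=\sum_{i\le k}u_iu_i^T,\qquad \ell_a=\rho_at_a .$$
The claim reads $\sum_a(P_k)_{aa}/\rho_a\ge\sum_{a\le k}\ell_a/\rho_a$. Since $1/\rho_a$ is nondecreasing, summation by parts reduces it to
$$\sum_{a=j}^k\ell_a\le\operatorname{tr}(JP_k),\qquad j\le k, \tag{18}$$
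where $J$ is the projection onto $\operatorname{span}(e_j,\dots,e_p)$.

The rows of $P$ and $Y$ have the same Gram matrix. Thus $\ell_a$ is the length of the $a$th Gram–Schmidt residual of the rows of $P$. Let the columns of $O$ be the normalized residuals $o_a$ with $j\le a\le k$ and $\ell_a>0$. If there are none, (18) is trivial.

We have $e_a^TPo_a=\ell_a$, and the first $a-1$ entries of $Po_a$ vanish. Hence $PO$ has full column rank, its range lies in that of $J$, and $\sum_{a=j}^k\ell_a\le\|PO\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Let $V$ be the polar factor of $PO$. Since $P\succeq0$,
$$\|PO\|_*=\operatorname{tr}(V^TPO)\le\tfrac12\operatorname{tr}(V^TPV)+\tfrac12\operatorname{tr}(O^TPO)\le\tfrac12\operatorname{tr}(V^TPV)+\tfrac12\|PO\|_* .$$
The matrix $V$ has at most $k-j+1$ orthonormal columns, all in the range of $J$. Also, $P\preceq s_kI+(P-s_kI)_+$. Therefore
$$\|PO\|_*\le\operatorname{tr}(V^TPV)\le(k-j+1)s_k+\operatorname{tr}\big(J(P-s_kI)_+\big).$$
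Now $P_k=s_k\Pi_k+(P-s_kI)_+$ and $\operatorname{tr}(J\Pi_k)\ge k-j+1$. This proves (18). ∎

By (11), (12) and Lemma 4, for every noise law,
$$\mathrm{MSE}(\widehat x^\star)\le p-\frac1N\sum_{a\le r}\big(2g_a\,\mathbb Et_a-g_a^2\big). \tag{19}$$

We use two published results. Let $\zeta\in\mathbb R^k$ be centered and isotropic, with $\operatorname{Var}(\zeta^TA\zeta)\le K'\|A\|_F^2$ for a fixed $K'$. Let $S$ be the average of $N$ independent copies of $\zeta\zeta^T$, where $k/N\to\alpha\in(0,1)$.

1. The spectral distribution of $S$ converges in probability to the Marchenko–Pastur law with ratio $\alpha$ [16, Theorem 1.1].
2. We have $\liminf\mathbb E\lambda_{\min}(S)\ge(1-\sqrt\alpha)^2$ [17, Theorem 1.5].

The weak tail projection hypothesis of [17] holds here. One-dimensional marginals have bounded fourth moments, and Chebyshev's inequality gives $\mathbb P(\|\Pi\zeta\|^2-l\ge l^{3/4})\le K'/\sqrt l$ for projections of rank $l$.

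The first result, together with $\lambda_{\min}(S)\le\operatorname{tr}S/k$, shows that $(\lambda_{\min}(S)-(1-\sqrt\alpha)^2)_+\to0$ in $L^1$. The second then gives $\lambda_{\min}(S)\to(1-\sqrt\alpha)^2$ in probability. Since $\mathbb E\operatorname{tr}S=k$ controls the upper tail of the logarithm, we conclude that
$$\frac1N\log\det S\longrightarrow-\alpha-(1-\alpha)\log(1-\alpha)=\int_0^\alpha\log(1-t)\,dt \tag{20}$$
in probability.

Now take any sequence of CMs and admissible noise laws. Fix $0<\alpha<\min(c,1)$ and put $k=\lfloor\alpha n\rfloor$. Let $\xi$ consist of the first $k$ coordinates of the noise in the eigenbasis of $\Sigma$. The vector $\zeta=\pm(1,\xi^T)^T$, with an independent random sign, satisfies the conditions above with $K'=2K+4$. Its Gram determinant is $\det(NS)=N\prod_{a\le k}t_a^2$. So (20) gives
$$\frac1n\sum_{a\le\alpha n}\log(t_a^2/n)\longrightarrow\int_0^\alpha\log(1-t)\,dt$$
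in probability. For $0\le\alpha'<\alpha$, the arithmetic–geometric mean inequality and $g_a^2\ge n-a$ yield
$$\frac1{n^2}\sum_{\alpha'n<a\le\alpha n}g_at_a\ge(\alpha-\alpha')(1-\alpha)-o_{\mathbb P}(1).$$
All summands are nonnegative. Applying Fatou's lemma and refining a partition of $[0,\min(c,1))$, we obtain
$$\liminf\frac1{n^2}\sum_{a\le r}g_a\,\mathbb Et_a\ge\int_0^{\min(c,1)}(1-t)\,dt=\lim\frac1{n^2}\sum_{a\le r}g_a^2 .$$
Substitution in (19) gives $\limsup\mathrm{MSE}(\widehat x^\star)/p\le\mathcal M(c)$. The sequence was arbitrary, so the bound is uniform. ∎

## Appendix E: Proof of Theorem 3

Put $\nu=n-1$ and $r'=\min(p,\nu)$. Take $\Sigma^{1/2}=R$ with $\rho_a=\epsilon^a$. Then $\nu\widehat\Sigma$ has the law of $YY^T$, where $Y=RX$ and $X\in\mathbb R^{p\times\nu}$ is standard Gaussian. Dropping the independent, centered error in $\widehat\mu$ gives
$$\mathrm{MSE}(\widehat x_\gamma)\ge p-r'+\sum_{i\le r'}\mathbb E\big\|u_i-\sqrt\nu\,\phi_ib_i\big\|^2,\qquad \phi_i=\frac{s_i^2}{s_i^2+\nu\gamma},\quad b_i=\frac{Ru_i}{s_i}. \tag{21}$$

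We first let $\epsilon\to0$ with $n$ and $p$ fixed, as in [11]. Write the first $r'$ rows of $X$ as $TO$, where $T$ is lower triangular with positive diagonal and $O$ has orthonormal rows $o_i^T$. Then $T_{ii}\sim\chi_{\nu-i+1}$.

The $i$th exterior power of $Y$, divided by $\rho_1\cdots\rho_i$, converges to the rank-one matrix
$$T_{11}\cdots T_{ii}\,(e_1\wedge\dots\wedge e_i)(o_1\wedge\dots\wedge o_i)^T .$$
Hence $s_i/\rho_i\to T_{ii}$ and, with suitable signs, $u_i\to e_i$ and $v_i\to o_i$. The entries of $b_i$ after the $i$th tend to zero, and $X^Tb_i=v_i$. It follows that $b_i$ converges to the $i$th row $b_i^0$ of $T^{-1}$, padded with zeros.

Choose $\gamma_\epsilon$ whose MSE is within $\epsilon$ of the infimum. Pass to a subsequence along which every $\gamma_\epsilon/\rho_i^2$ converges in $[0,\infty]$. For some $k\le r'$, we then have $\phi_i\to1$ for $i\le k$ and $\phi_i\to0$ for $i\ge k+2$. Fatou's lemma in (21) gives
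$$\sup_\Sigma\inf_\gamma\mathrm{MSE}(\widehat x_\gamma)\ge p-1-\max_{0\le k\le r'}\sum_{i\le k}(1-L_i),\qquad L_i=\mathbb E\|e_i-\sqrt\nu\,b_i^0\|^2 . \tag{22}$$

The inverse-Wishart mean gives $\sum_{j\le i}\mathbb E\|b_j^0\|^2=i/(\nu-i-1)$ for $i\le\min(p,\nu-2)$. For such $i$,
$$1-L_i=\frac{2\sqrt\nu}{m_{\nu-i}}-\frac{\nu(\nu-1)}{(\nu-i)(\nu-i-1)}.$$
Uniformly for $i\le0.9\,n$, this equals $\Psi'(i/n)+o(1)$, where
$$\Psi'(t)=2(1-t)^{-1/2}-(1-t)^{-2}.$$
For $i>0.9\,n$ and large $n$, Jensen's inequality gives $L_i\ge\big(\sqrt{\nu/(\nu-i+1)}-1\big)^2\ge1$.

The function $\Psi'$ is positive before $\alpha_0$ and negative after it. The maximum in (22) is therefore $n\Psi(\min(c,\alpha_0))+o(n)$, which proves the first inequality. For the second, note that
$$\Psi'(t)=(1-t)-\big((1-t)^{1/2}-(1-t)^{-1}\big)^2<1-t,\qquad 0<t<1,$$
while $\mathcal M(c)=1-c^{-1}\int_0^{\min(c,1)}(1-t)\,dt$. ∎
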